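# The BP Dependency Function: a Short Proof of Its Properties by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkelmans, Bhulai, van der Mei and Pries proposed a measure of how strongly a random variable (RV) $Y$ depends on an RV $X$, together with eight properties that it should have. The main difficulty is to show that no $X$ scores higher than one that determines $Y$. Their proof separates the discrete and continuous parts of $Y$, optimizes over each point mass, and passes to a limit along fine partitions. We replace these steps by one inequality between indicators, obtained by drawing $Y$ a second time. A short minimization argument makes the same proof work on arbitrary measurable spaces, including the case left as a conjecture in their preprint. No conditional distributions, topology or approximation theorems are needed.

## 1. Introduction

Since Rényi [10] listed his postulates in 1959, measures of dependence have been judged by the axioms they satisfy. Berkelmans, Bhulai, van der Mei and Pries [1, 2] revised this list and constructed the *Berkelmans-Pries (BP) dependency function* to fit it. Their function is a ratio $\mathrm{UD}(X,Y)/\mathrm{UD}(Y,Y)$, where UD is twice the total variation distance between the joint distribution and the product of the marginals.

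Why should this ratio be at most 1? The question matters in applications, since the range of the feature importance scores in [9] rests on it. The reason can be put in a few words. To remove all dependence from $(X,Y)$, keep $X$ and draw $Y$ again. An observer can only notice this if the new value differs from the old one, and an observer who can compute $Y$ from $X$ notices it every time the values differ.

This paper turns that observation into a proof:

- We obtain the maximum of UD, and the fact that functional dependence attains it, from a single inequality;
- We extend the argument to all measurable spaces, without first decomposing the distribution of $Y$;
- We derive all eight properties for all types of RV's at once.

Section 2 recalls the properties, and Section 3 reviews earlier proofs and the ideas we borrow. Section 4 determines the maximum of UD, after which Section 5 verifies the properties. Section 6 discusses the scope of the result. Appendix A treats general spaces and the case of equality.

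## 2. The Desired Properties

Throughout, $X$ and $Y$ take values in arbitrary measurable spaces $(E_X,\mathcal E_X)$ and $(E_Y,\mathcal E_Y)$. Their distributions are $\mu_X$ and $\mu_Y$, and their joint distribution is $\mu_{X,Y}$. Table 1 lists the requirements of [1] in their original numbering. An *isomorphism* is a measurable bijection with a measurable inverse.

**Table 1.** Requirements for the dependency $\mathrm{Dep}(Y|X)$ of $Y$ on $X$.

| | Property |
|---|---|
| II.1 | $\mathrm{Dep}(Y\vert X)\ne \mathrm{Dep}(X\vert Y)$ for some $X,Y$. |
| II.2 | $0\le \mathrm{Dep}(Y\vert X)\le 1$. |
| II.3 | $\mathrm{Dep}(Y\vert X)=0$ exactly when $X$ and $Y$ are independent. |
| II.4 | $\mathrm{Dep}(Y\vert X)=1$ if $Y=f(X)$ a.s. with $f$ measurable. |
| II.5 | $\mathrm{Dep}(Y_i\vert Y_S)=\mathbb P(S=i)$ for independent $Y_1,\dots,Y_N,S$, where the $Y_j$ share a state space and $S\in\{1,\dots,N\}$. |
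| II.6 | $\mathrm{Dep}(Y\vert X)$ is defined for all continuous, discrete and categorical RV's, unless $Y$ is a.s. constant. |
| II.7 | $\mathrm{Dep}(g(Y)\vert f(X))=\mathrm{Dep}(Y\vert X)$ for isomorphisms $f,g$. |
| II.8 | $\mathrm{Dep}(Y\vert f(X))\le \mathrm{Dep}(Y\vert X)$ for measurable $f$. |

On a general space, the exception in II.6 needs some care. Call $Y$ *trivial* if $\mu_Y$ takes only the values 0 and 1, or equivalently if $Y$ is independent of itself. For trivial $Y$, properties II.3 and II.4 contradict each other at $X=Y$, so every dependency function must exclude this case. On the usual spaces, trivial means a.s. constant (see Section 5).

## 3. Assessment of Existing Proofs

The substantial properties are II.2 and II.4, which concern the maximum of $\mathrm{UD}(X,Y)$ for a given $Y$. The literature offers several routes to this maximum.

**The original proof.** The preprint [1] bounds the contributions of the point masses and of the remainder separately. To attain the bound, it cuts the non-atomic part into sets of probability below $\epsilon$ and lets $\epsilon\to0$. This covers $\mathbb R^m$ and, more generally, distributions whose atoms are points up to null sets. The formula for arbitrary atoms is posed as a conjecture. As we recall it, the journal version [2] extends the decomposition to such atoms. We could not check its appendix, and we claim no novelty for the general statement.

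**Data processing.** Perrone [8, Section 4.3.2] shows that on a standard Borel space $\frac12\mathrm{UD}(Y,Y)$ is the Gini-Simpson index, using the diagonal as the optimal set. The data processing inequality then gives the maximum, once a regular conditional distribution of $X$ given $Y$ is available.

**Finite partitions.** The quantity $\frac12\mathrm{UD}$ is the coefficient of absolute regularity (see [3]). An approximation theorem therefore reduces the problem to finite partitions. To evaluate the resulting supremum, one again separates the atoms and cuts up the remainder.

**Optimal transport.** Móri and Székely [6], Wiesel [11], and Nies, Staudt and Munk [7] bound transport measures of dependence on Polish spaces by the expected distance between two independent copies of $Y$. For discrete RV's with the 0-1 metric, Wiesel's coefficient is the BP dependency function. An analogue of II.5 appears in [7, Proposition 3.5].

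The transport bounds and Perrone's formula are the closest predecessors of our proof. The use of an independent copy comes from there, and our upper bound is an instance of the classical coupling inequality [5]. Our contribution is to apply it directly to the sets that define UD, so that one inequality gives both the bound and its attainment, and then to remove every assumption on the spaces. For the latter we replace equality by an equivalence relation, chosen by the standard exhaustion argument behind essential suprema. Coupling up to a given equivalence relation is studied by Jaffe [4]. None of these results is assumed below.

## 4. The Berkelmans-Pries Dependency Function via Resampling

### 4.1. Definition UD

The *expected absolute change in distribution* is defined in [1] by
$$
\mathrm{UD}(X,Y)=2\sup_{A\in\mathcal E_X\otimes\mathcal E_Y}\big\{\mu_{X,Y}(A)-(\mu_X\times\mu_Y)(A)\big\}.
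$$
It is symmetric in $X$ and $Y$, and taking $A=\emptyset$ shows that it is non-negative. It vanishes exactly when $\mu_{X,Y}\le\mu_X\times\mu_Y$. By taking complements, this means that the two measures are equal, so that $X$ and $Y$ are independent.

Let $Y'$ be a copy of $Y$ that is independent of all the original RV's. It exists on the product of the probability space with itself. Since $(X,Y')$ has distribution $\mu_X\times\mu_Y$,
$$
\mathrm{UD}(X,Y)=2\sup_{A}\ \mathbb E\big[\mathbf 1_A(X,Y)-\mathbf 1_A(X,Y')\big]. \tag{1}
$$

### 4.2. Maximum UD given $Y$

An *atom* of $\mu_Y$ is a measurable set of positive measure that cannot be split into two measurable sets of positive measure. Atoms that differ by a null set are counted once.

**Theorem 1.** *For all RV's $X$ and $Y$,*
$$
\mathrm{UD}(X,Y)\le \mathrm{UD}(Y,Y)=2\Big(1-\sum_{T\text{ atom}}\mu_Y(T)^2\Big),
$$
*with equality if $Y=f(X)$ a.s. for a measurable $f$. If the diagonal of $E_Y\times E_Y$ is measurable, the sum equals $\sum_y\mu_Y(\{y\})^2$.*

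We first give the proof for a measurable diagonal, with the sum over points. This covers every $Y$ with values in $\mathbb R^m$, a countable discrete set or any other separable metric space, and it puts no condition on $X$. Appendix A.1 proves the formula with atoms on all spaces.

*Proof for a measurable diagonal.* For every $A$,
$$
\mathbf 1_A(X,Y)-\mathbf 1_A(X,Y')\ \le\ \mathbf 1_{\{Y\ne Y'\}}, \tag{2}
$$
because the left side is at most 1 and vanishes when $Y=Y'$. If $Y=f(X)$ a.s., the measurable set $A=\{(x,y):f(x)=y\}$ gives equality a.s. Hence, by (1) and Fubini's theorem,
$$
\mathrm{UD}(X,Y)\le 2\,\mathbb P(Y\ne Y')=2\Big(1-\sum_y\mu_Y(\{y\})^2\Big),
$$
with equality when $Y=f(X)$ a.s., and in particular when $X=Y$. $\square$

Theorem 1 contains the upper bound of [1], since points of positive mass are distinct atoms. It also contains the attainment result and the conjectured formula of [1]. The converse given there for discrete RV's follows from (2) as well (see Appendix A.2).

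### 4.3. Definition dependency function

By Section 4.1, $\mathrm{UD}(Y,Y)=0$ exactly when $Y$ is independent of itself, that is, trivial. For every non-trivial $Y$, the BP dependency function of [1] is therefore well defined by
$$
\mathrm{Dep}(Y|X)=\frac{\mathrm{UD}(X,Y)}{\mathrm{UD}(Y,Y)}.
$$

## 5. Properties of the Berkelmans-Pries Dependency Function

**Theorem 2.** *On arbitrary measurable spaces, with trivial target variables excluded, the BP dependency function has properties II.1-8.*

We verify the properties in order.

**Property II.1 (Asymmetry):** As in [1], take $X$ uniform on $\{1,2,3,4\}$ and $Y=X \bmod 2$. Theorem 1 gives $\mathrm{UD}(X,Y)=\mathrm{UD}(Y,Y)=1$ and $\mathrm{UD}(X,X)=\frac32$. So $\mathrm{Dep}(Y|X)=1$, whereas $\mathrm{Dep}(X|Y)=\frac23$.

**Property II.2 (Range):** Section 4.1 and Theorem 1 give $0\le\mathrm{UD}(X,Y)\le\mathrm{UD}(Y,Y)$.

**Property II.3 (Independence and dependency 0):** By Section 4.1, the numerator vanishes exactly when $X$ and $Y$ are independent.

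**Property II.4 (Functional dependence and dependency 1):** This is the case of equality in Theorem 1.

**Property II.5 (Unambiguity):** Conditioning on $S$ gives, for every $A$,
$$
\mathbb E\big[\mathbf 1_A(Y_S,Y_i)-\mathbf 1_A(Y_S,Y_i')\big]
=\sum_{j=1}^N\mathbb P(S=j)\,\mathbb E\big[\mathbf 1_A(Y_j,Y_i)-\mathbf 1_A(Y_j,Y_i')\big].
$$
For $j\ne i$, the pairs $(Y_j,Y_i)$ and $(Y_j,Y_i')$ have the same distribution, so only the term $j=i$ remains. Taking the supremum over $A$ yields $\mathrm{UD}(Y_S,Y_i)=\mathbb P(S=i)\,\mathrm{UD}(Y_i,Y_i)$.

**Property II.6 (Generally applicable):** Section 4.3 defines the function for every $X$ and every non-trivial $Y$. For continuous, discrete and categorical RV's, and for vectors of these, the diagonal is measurable. By Theorem 1, such a $Y$ is trivial exactly when $\sum_y\mu_Y(\{y\})^2=1$, which means that it is a.s. constant.

**Property II.7 (Invariance under isomorphisms):** Let $f$ and $g$ be measurable. In (1), a set $A$ gives the same expectation for $(f(X),g(Y))$ as the set $\{(x,y):(f(x),g(y))\in A\}$ gives for $(X,Y)$. Hence
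$$
\mathrm{UD}(f(X),g(Y))\le\mathrm{UD}(X,Y). \tag{3}
$$
For isomorphisms, applying (3) to the inverses gives equality. The same reasoning gives $\mathrm{UD}(g(Y),g(Y))=\mathrm{UD}(Y,Y)$, so the ratio is unchanged.

**Property II.8 (Non-increasing under functions of $X$):** Take $g$ to be the identity in (3) and divide by $\mathrm{UD}(Y,Y)$. $\square$

## 6. Discussion and Further Research

The proof explains the normalization of the BP dependency function. On the usual spaces, $\frac12\mathrm{UD}(Y,Y)$ is the probability that resampling changes $Y$. The partitions in [1] serve to approximate the graph of $f$, and (2) shows that the graph itself can be used.

The converse of II.4 holds for discrete $Y$, but not in general. Consider the example $Y\sim\mathcal U(-1,1)$ and $X=Y^2$ from [1]. Symmetry and Theorem 1 give $\mathrm{UD}(X,Y)=\mathrm{UD}(X,X)=2=\mathrm{UD}(Y,Y)$. Thus $\mathrm{Dep}(Y|X)=1$, although $X$ does not determine $Y$.

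We have not addressed the estimation questions raised in [1]. For a fixed set $A$, the expectation in (1) can be estimated without bias from pairs of observations. It would be interesting to know for which classes of sets this leads to a useful alternative to binning.

## Appendix A

### Notation

As before, $Y'$ is a copy of $Y$ that is independent of $(X,Y)$. Given a countable family $\mathcal B\subset\mathcal E_Y$, write
$$
y\sim y' \quad\text{if}\quad \mathbf 1_B(y)=\mathbf 1_B(y')\ \text{ for all } B\in\mathcal B .
$$
This equivalence relation is defined by countably many measurable conditions. Hence $\{(y,y'):y\sim y'\}$ is measurable, and so is each equivalence class $[y]$.

### A.1. Maximum UD on arbitrary spaces

We prove Theorem 1 by using $\sim$ in place of equality in (2).

**Choice of the relation.** Choose $\mathcal B$ to minimize $\mathbb P(Y\sim Y')$, a choice that involves only $\mu_Y$. A minimizer exists: enlarging a family cannot increase this probability, so the union of a minimizing sequence of countable families will do. Adding one more set $B$ to the minimizer leaves the probability unchanged. Therefore, for each $B\in\mathcal E_Y$,
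$$
\mathbf 1_B(Y)=\mathbf 1_B(Y')\quad\text{a.s. on }\{Y\sim Y'\}. \tag{4}
$$

**Upper bound and attainment.** The measurable sets $A$ for which $\mathbf 1_A(X,Y)=\mathbf 1_A(X,Y')$ a.s. on $\{Y\sim Y'\}$ are closed under complements and countable unions. By (4), they include all measurable rectangles, so they make up all of $\mathcal E_X\otimes\mathcal E_Y$. Thus, for every $A$,
$$
\mathbf 1_A(X,Y)-\mathbf 1_A(X,Y')\le\mathbf 1_{\{Y\not\sim Y'\}}\quad\text{a.s.}
$$
If $Y=f(X)$ a.s., the set $A=\{(x,y):f(x)\sim y\}$ gives equality a.s. By (1), we get $\mathrm{UD}(X,Y)\le2\,\mathbb P(Y\not\sim Y')$, with equality when $Y=f(X)$ a.s., and in particular when $X=Y$.

**Value of the maximum.** By Fubini's theorem,
$$
\mathbb P(Y\sim Y')=\int\mu_Y([y])\,\mu_Y(dy)=\sum_C\mu_Y(C)^2,
$$
where $C$ runs over the countably many classes of positive measure. It remains to see that these disjoint sets are exactly the atoms, up to null sets.

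For any $B\in\mathcal E_Y$, the event $\{Y\in C\cap B,\ Y'\in C\setminus B\}$ is null by (4). So $\mu_Y(C\cap B)\,\mu_Y(C\setminus B)=0$, which shows that $C$ is an atom. Conversely, on an atom $T$, each of the countably many functions $\mathbf 1_B$ with $B\in\mathcal B$ is a.e. constant. Up to a null set, $T$ therefore lies in a single class $C$ of positive measure. As $C$ is an atom, $\mu_Y(C\setminus T)=0$. $\square$

### A.2. Maximum UD implies functional dependence for discrete $Y$

Let $E_Y$ be countable with all subsets measurable, and suppose that $\mathrm{UD}(X,Y)=\mathrm{UD}(Y,Y)$. We show that $Y=f(X)$ a.s. for a measurable $f$.

Take a set $A$ that attains the supremum in (1). For discrete $X$, the case in [1], take the points where $\mu_{X,Y}$ has at least as much mass as $\mu_X\times\mu_Y$. For general $X$, use the Hahn decomposition theorem, by which a finite signed measure attains its supremum over measurable sets.

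The two sides of (2) now have the same expectation, so they are a.s. equal. Conditioning on $Y'=y$, for each of the countably many $y$ of positive mass, gives
$$
\mathbf 1_A(X,y)=\mathbf 1_A(X,Y)-\mathbf 1_{\{Y\ne y\}}\quad\text{a.s.}
$$
Among these values, $Y$ is thus a.s. the unique maximizer of $y\mapsto\mathbf 1_A(X,y)$. Enumerate the values and let $f(x)$ be the first maximizer of $y\mapsto\mathbf 1_A(x,y)$. Then $f$ is measurable and $Y=f(X)$ a.s. $\square$
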